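# Sharp Log–Log Bounds for the Burke–Xu Algorithm and for Randomized Newton Methods on Well-Conditioned Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the global linear and local quadratic rates of the Burke–Xu non-interior predictor–corrector algorithm can be improved on well-conditioned problems. Let $M$ be an $n\times n$ P-matrix, and let the neighborhood width satisfy $\beta>2\sqrt n$. In the worst case over $q$, reducing the smoothing parameter by a factor $\epsilon$ takes $n\log_2(1+n^{-1}\ln(1/\epsilon))$ iterations, up to an additive term bounded independently of $\epsilon$. For $\beta\le2\sqrt n$ it takes order $\ln(1/\epsilon)$ iterations, even when $M=I$. The same statements hold for strongly monotone problems on any symmetric cone of rank $n$.

On the cone of $n\times n$ positive semidefinite matrices we prove a lower bound for a whole class of methods. Suppose that $\|q\|\le1$ and $\|M-I\|\le1/4$, with $M$ not necessarily self-adjoint. Suppose that $M$ is accessible only by solving systems $(A+BM)x=v$, where $A$, $B$ and $v$ are arbitrary. For large $n$ and $\ln(1/\epsilon)\ge n^2$, the number of systems needed for accuracy $\epsilon$ is $\Theta(\min\{n^2,\ n\ln\ln(1/\epsilon)\})$, even with randomization. The Burke–Xu algorithm attains the second term.

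## 1 Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$. Given $q\in\mathbb V$ and a linear operator $M$ on $\mathbb V$, we study the following problem.

**CP$(q,M)$:** Find $(x,y)\in\mathbb V\times\mathbb V$ such that
$$Mx-y+q=0,\qquad x\in K,\quad y\in K,\quad \langle x,y\rangle=0. \tag{1.1}$$

For $\mathbb V=\mathbb R^n$ this is the linear complementarity problem (LCP). For the space $\mathbb S^n$ of symmetric matrices it is the semidefinite LCP. In both cases $r=n$.

Burke and Xu [6] solve the LCP by applying Newton's method to the Chen–Harker–Kanzow–Smale function
$$\Phi(x,y,\mu)=x+y-\sqrt{(x-y)^2+4\mu^2e}, \tag{1.2}$$
while maintaining $\|\Phi\|\le\beta\mu$. For monotone, strictly feasible problems with bounded inverse Jacobians, they prove that $\mu$ decreases at a global linear rate. They also prove local quadratic convergence if the solution is strictly complementary and $\beta>2\sqrt n$.

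Put $L=\ln(1/\epsilon)$. The two rates suggest that accuracy $\epsilon$ costs a constant plus $\log_2L$ iterations. That constant, however, is unbounded as $q$ varies, even for $M=I$. We ask what holds uniformly in $q$, and whether another Newton method could do better.

Section 3 answers the first question under the same bound on the inverse Jacobians. If $\beta>2\sqrt r$, each ratio $\mu_{k+1}/\mu_k$ is determined, up to a constant factor, by the eigenvalues of the solution. Each magnitude that occurs among them restarts the quadratic convergence. For P-matrices and strongly monotone operators, the worst case is $r\log_2(1+L/r)+O(1)$ iterations. The uniform order of convergence is therefore $2^{1/r}$. If $\beta\le2\sqrt r$, the uniform rate for $M=I$ is only linear, so the constant chosen in [6] is an exact threshold.

Section 4 answers the second question for the semidefinite cone. We allow any randomized method that learns about $M$ only by solving systems $(A+BM)x=v$. For large $n$ and $L\ge n^2$, such a method needs $\Omega(\min\{n^2,n\ln L\})$ systems on problems with $\|M-I\|\le1/4$ and $\|q\|\le1$. In this model the Burke–Xu algorithm is thus optimal up to an absolute constant for $n^2\le L\le2^n$. Beyond that range, it is optimal in the same sense to read all of $M$.

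Earlier global bounds for smoothing methods grow at least linearly in $L$. Burke and Xu [7] give such a bound for P-matrices in terms of a condition number. Dai, Diao, Liu and Zhang [9] obtain $O(\sqrt r\,L)$ iterations for linear symmetric cone programs, with no conditioning hypothesis. Semidefinite versions of non-interior path following are due to Chen and Tseng [8] and to Kanzow and Nagel [12].

Quadratic convergence without strict complementarity is known for other smoothing methods, by way of strong semismoothness [14, 16]. Those results are asymptotic and concern one instance at a time. Our Lemma 2.2 is a two-sided form of strong semismoothness whose constants do not depend on the base point.

The closest precedent for our iteration count is the work of Monteiro and Tsuchiya [13], which builds on Vavasis and Ye [17]. They bound the Mizuno–Todd–Ye method for linear programming by $O(n^2\ln L)$ iterations plus a term depending only on the constraint matrix. The idea of charging a double logarithm to each gap between scales comes from there.

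Arjevani, Shamir and Shiff [1] prove a lower bound with a single $\ln L$ term for deterministic second-order methods on smooth, strongly convex functions. We know of no earlier lower bound of order $n\ln L$ for the semidefinite cone. From lower bounds for matrix–vector products [5, 15] we borrow the ideas of planting a solution in a Gaussian matrix and conditioning on the answers. A linear solve does not leave the matrix Gaussian. It introduces a determinant, as in the Kac–Rice formula [2], which we control by polynomial inequalities.

Section 2 estimates the linearization error of (1.2). Section 3 derives the exact rate of the algorithm, and Section 4 proves the general lower bound.

We use the inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ and its norm, so that $\|e\|=\sqrt r$. Operators carry the induced norm, and $\|\cdot\|_F$ is their Frobenius norm. For $w=(x,y)$ we write $s=x+y$ and $z=x-y$, with the same decorations as $w$. Note that $\|s\|+\|z\|\le2\|w\|$. Throughout, $0<\epsilon<1$.

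## 2 The Linearization Error

We use three standard facts.

**(F1)** [10, Chapters III–IV] Every $z$ can be written as $\sum_i\lambda_i(z)e_i$, where $\lambda_1(z)\ge\dots\ge\lambda_r(z)$ and the $e_i$ are orthonormal idempotents with sum $e$. The space $\mathbb V$ is the orthogonal sum of the associated Peirce spaces $\mathbb V_{ij}$, $i\le j$. If $u=\sum u_ie_i$, then $\mathcal L_u:v\mapsto u\circ v$ acts on $\mathbb V_{ij}$ as the scalar $(u_i+u_j)/2$. For an index set $\mathcal I$, the orthogonal projection onto $\bigoplus_{i,j\in\mathcal I}\mathbb V_{ij}$ maps $K$ into $K$ and maps $e$ to $e_{\mathcal I}=\sum_{i\in\mathcal I}e_i$.

**(F2)** [3] We have $\langle u,v\rangle\le\sum_i\lambda_i(u)\lambda_i(v)$. Consequently $|\lambda_i(u)-\lambda_i(v)|\le\|u-v\|$.

**(F3)** [11] The conditions $x,y\in K$ and $\langle x,y\rangle=0$ together are equivalent to $s=|z|$.

Put $f=f(z,\mu)=\sqrt{z^2+4\mu^2e}$, so that $\Phi=s-f$. For $\mu>0$ put $D=\mathcal L_f^{-1}\mathcal L_z$.

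**Lemma 2.1** *Let $\mu>0$.*

*(i) The partial derivatives of $f$ are $\partial_zf=D$ and $\partial_\mu f=4\mu f^{-1}$. The operator $D$ is self-adjoint, and*
$$\|D\|<1,\qquad\|4\mu f^{-1}\|\le2\sqrt r,\qquad f=Dz+4\mu^2f^{-1}.$$

*(ii) Let $\mu+\Delta\mu\ge0$, and put*
$$\Delta f=f(z+\Delta z,\mu+\Delta\mu)-f,\qquad E=\Delta f-D\Delta z-4\mu\,\Delta\mu\,f^{-1},\qquad\Lambda=\|\Delta z\|+2\sqrt r\,|\Delta\mu|.$$
*Then $\|\Delta f\|\le\Lambda$, $\ \|\mathcal L_fE\|\le\Lambda^2$, and $\|E\|\le\min\{2\Lambda,\ \Lambda^2/(2\mu)\}$.*

**Proof** Write $\lambda_i=\lambda_i(z)$ and $f_i=(\lambda_i^2+4\mu^2)^{1/2}$. The eigenvalues of $\mathcal L_f$ are at least $2\mu$, so the derivatives follow by implicit differentiation of $f^2=z^2+4\mu^2e$. On $\mathbb V_{ij}$ the operator $D$ is the scalar $(\lambda_i+\lambda_j)/(f_i+f_j)$. This gives (i).

The derivative bounds yield $\|\Delta f\|\le\Lambda$ and $\|E\|\le2\Lambda$. Subtracting the equations for $f^2$ and $(f+\Delta f)^2$ gives
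$$2\mathcal L_fE=(\Delta z)^2+4(\Delta\mu)^2e-(\Delta f)^2 .$$
Since $\|u^2\|\le\|u\|^2$, the right side has norm at most $2\Lambda^2$. The remaining bounds follow. $\square$

Given $z^*$ with eigenvalues $\lambda_i^*$, define
$$\omega(\mu)=\max_i\ \min\left\{\frac{|\lambda_i^*|}{\mu},\ \frac{\mu}{|\lambda_i^*|}\right\}\in[0,1], \tag{2.1}$$
where a zero eigenvalue contributes $0$. Thus $\omega(\mu)$ is small when the magnitude of $\mu$ is far from that of every eigenvalue.

**Lemma 2.2** *Let $\mu>0$ and $\|z-z^*\|\le\kappa\mu$, and put $R=|z^*|-Dz^*$. Then*
$$c_1\,\mu\,\omega(\mu)\le\|R\|\le c_2\,\mu\,\omega(\mu),$$
*where $c_1=2/(\sqrt r(\kappa+3)^2)$ and $c_2=(\kappa+2)(\kappa+2\sqrt r)^2+10r(\kappa+1)^2$.*

**Proof** We may assume $z^*\ne0$, so that $\omega=\omega(\mu)>0$. By (F2), $|\lambda_i-\lambda_i^*|\le\kappa\mu$.

The ordered eigenvalues of $De$ are $\lambda_i/f_i$. Hence (F2) gives
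$$\sqrt r\,\|R\|\ge\operatorname{tr}R=\operatorname{tr}|z^*|-\langle De,z^*\rangle\ge\sum_i\Big(1-\frac{|\lambda_i|}{f_i}\Big)|\lambda_i^*|\ge\sum_i\frac{2\mu^2|\lambda_i^*|}{f_i^2}.$$
Since $f_i\le(\kappa+3)\max\{\mu,|\lambda_i^*|\}$, this proves the lower bound.

For the upper bound, let $\mathcal I=\{i:|\lambda_i^*|\le\omega\mu\}$. Let $Q$ be the corresponding projection in (F1), taken in the frame of $z$. It commutes with $D$ and $\mathcal L_f$. For $i\notin\mathcal I$, (2.1) gives
$$\mu/\omega\le|\lambda_i^*|\le(1+\kappa/2)f_i .$$
So the eigenvalues of $\mathcal L_f$ on the kernel of $Q$ are at least $\mu/((\kappa+2)\omega)$. By Lemma 2.1(i), $R$ is the remainder $E$ for $\Delta z=z^*-z$ and $\Delta\mu=-\mu$. Therefore
$$\|(I-Q)R\|\le(\kappa+2)(\kappa+2\sqrt r)^2\mu\omega. \tag{2.2}$$

Next write $R=(I-D)z_+^*+(I+D)z_-^*$, where $z^*_\pm=(|z^*|\pm z^*)/2\in K$. For $u\in K$ we have $\|Qu\|\le\operatorname{tr}Qu=\langle e_{\mathcal I},u\rangle$. Hence $\|QR\|\le2\langle e_{\mathcal I},|z^*|\rangle$. In the order defined by $K$,
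$$|z^*|\preceq\omega\mu e+\frac\omega\mu(z^*)^2\preceq\omega\mu e+\frac{2\omega}\mu\big(z^2+(z-z^*)^2\big).$$
The first inequality holds eigenvalue by eigenvalue. In the second, the difference is $(\omega/\mu)(2z-z^*)^2$. Since $|\lambda_i|\le(\kappa+1)\mu$ for $i\in\mathcal I$, we obtain
$$\|QR\|\le2\mu\omega\big(r+2r(\kappa+1)^2+2\kappa^2\big)\le10r(\kappa+1)^2\mu\omega .$$
Adding (2.2) proves the upper bound. $\square$

## 3 The Rate of the Predictor–Corrector Algorithm

Let $\mathcal N(\beta,\mu)=\{w:\ y=Mx+q,\ \|\Phi(w,\mu)\|\le\beta\mu\}$. The derivative of $\Phi$ with respect to $w$ is the map $J\Delta w=\Delta s-D\Delta z$. The Newton direction for the change $\Delta\mu=-\eta\mu$ solves
$$\Delta y=M\Delta x,\qquad J\Delta w=-\Phi(w,\mu)-4\eta\mu^2f^{-1}. \tag{3.1}$$

**The Algorithm** [6]

**Step 0:** Choose $\beta,\mu_0>0$, $\ w^0\in\mathcal N(\beta,\mu_0)$, and $\sigma,\alpha_1,\alpha_2\in(0,1)$.

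**Step 1:** (Predictor) Solve (3.1) at $(w^k,\mu_k)$ with $\eta=1$, and put $\bar w^k=w^k+\Delta w$. Stop if $\bar w^k$ solves (1.1). If $\bar w^k\notin\mathcal N(\beta,\mu_k)$, set $(\hat w^k,\hat\mu_k)=(w^k,\mu_k)$. Otherwise set $(\hat w^k,\hat\mu_k)=(\bar w^k,\alpha_1^i\mu_k)$, where $i\ge0$ is least with $\bar w^k\notin\mathcal N(\beta,\alpha_1^{i+1}\mu_k)$.

**Step 2:** (Corrector) Solve (3.1) at $(\hat w^k,\hat\mu_k)$ with $\eta=\sigma$. Set
$$w^{k+1}=\hat w^k+\theta_k\Delta w,\qquad\mu_{k+1}=(1-\sigma\theta_k)\hat\mu_k,$$
where $\theta_k$ is the largest of $1,\alpha_2,\alpha_2^2,\dots$ for which $w^{k+1}\in\mathcal N(\beta,\mu_{k+1})$. Go to Step 1.

**Assumption (B):** There is a $C>0$ such that, at every point where the algorithm forms $J$,
$$\|\Delta w\|\le C\|J\Delta w\|\quad\text{whenever }\Delta y=M\Delta x.$$

**Remarks**

1. For the LCP, [6] also requires $\Phi\le0$ at the start and proves that this inequality persists. It is never tested afterwards. Our results therefore cover those runs, and Assumption (B) of [6] implies the one above.

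2. Suppose that $M$ is strongly monotone, or that $\mathbb V=\mathbb R^n$ and $M$ is a P-matrix. Then (B) holds with $C$ depending only on $M$. To see this, let $D$ be any self-adjoint operator with $\|D\|\le1$, diagonal in the second case. The equation $\Delta s=D\Delta z$ implies $\langle\Delta x,\Delta y\rangle\le0$, and in the second case $\Delta x_i\Delta y_i\le0$ for all $i$. With $\Delta y=M\Delta x$, this forces $\Delta w=0$. Compactness now gives $C$.

3. Lemma 2.1(i) gives $\Phi=Jw-4\mu^2f^{-1}$. Hence, with $J$ formed at $(w^k,\mu_k)$,
$$J\bar w^k=0. \tag{3.2}$$
If $\bar w^k$ solves (1.1), then $|\bar z^k|=D\bar z^k$. As $\|D\|<1$, this forces $\bar w^k=0$ and $q=0$. For the rest of this section we assume $q\ne0$, so the algorithm does not stop.

The next lemma is the linear convergence argument of [6, Theorem 4.2], carried over to $\mathbb V$.

**Lemma 3.1** *Assume (B), and put $b=C(\beta+2\sqrt r)$. The algorithm is well defined, and $\sigma\theta_k\ge\gamma$ for all $k$, where*
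$$\gamma=\sigma\alpha_2\min\Big\{1,\ \frac{(1-\sigma)\beta}{2(b+\sqrt r)^2}\Big\}.$$
*For this or any other positive lower bound $\gamma$ on $\sigma\theta_k$, put $\kappa=4b/\gamma$. Then $\mu_{k+1}\le(1-\gamma)\hat\mu_k\le(1-\gamma)\mu_k$, the iterates converge to a solution $w^*$, and*
$$2\|w^k-w^*\|\le\kappa\mu_k,\qquad2\|\hat w^k-w^*\|\le\kappa\hat\mu_k. \tag{3.3}$$

**Proof** By (B), each system (3.1) has a unique solution, and $\|\Delta w\|\le b\mu$. The search in Step 1 is finite because $\Phi(\bar w^k,0)\ne0$. By Lemma 2.1(ii), a corrector step of length $\theta$ leaves a residual of norm at most
$$(1-\theta)\beta\hat\mu_k+2\theta^2(b+\sqrt r)^2\hat\mu_k .$$
The step is therefore accepted whenever $2\theta(b+\sqrt r)^2\le(1-\sigma)\beta$, which gives $\gamma$.

The two steps of iteration $k$ have lengths at most $b\mu_k$ and $b\hat\mu_k$. Summing a geometric series gives convergence and (3.3). The limit satisfies $\Phi(w^*,0)=0$, so it is a solution by (F3). $\square$

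From now on, $\omega$ is defined by (2.1) with $z^*=x^*-y^*$. This element is nonzero because $q\neq0$. For the LCP, the numbers $|\lambda_i^*|$ are the components of $x^*+y^*$.

**Theorem 3.2** (Exact Rate) *Assume (B) and $\beta>2\sqrt r$. Then, for every $k\ge0$,*
$$(1-\sigma)\min\Big\{1,\frac{c_1}\kappa\Big\}\,\omega(\mu_k)\ \le\ \frac{\mu_{k+1}}{\mu_k}\ \le\ \frac{2Cc_2}{\alpha_1(\beta-2\sqrt r)}\,\omega(\mu_k). \tag{3.4}$$

**Proof** Form $J$ and $R$ at $(w^k,\mu_k)$. By (F3) and (3.2), $J(w^*-\bar w^k)=R$. Since $\|J\|\le2$, Assumption (B), (3.3) and Lemma 2.2 give
$$c_1\mu_k\omega(\mu_k)\le2\|\bar w^k-w^*\|\le2Cc_2\mu_k\omega(\mu_k). \tag{3.5}$$

By Lemma 2.1(ii), $\|\Phi(\bar w^k,\nu)\|\le2\|\bar w^k-w^*\|+2\sqrt r\,\nu$ for every $\nu>0$. Whether or not the predictor is accepted, $\bar w^k\notin\mathcal N(\beta,\nu)$ for some $\nu\ge\alpha_1\hat\mu_k$. Hence
$$(\beta-2\sqrt r)\alpha_1\hat\mu_k\le2\|\bar w^k-w^*\|,$$
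and the upper bound follows from (3.5).

If the predictor is rejected, then $\hat\mu_k=\mu_k\ge\mu_k\omega(\mu_k)$. If it is accepted, then (3.3) and (3.5) give $\kappa\hat\mu_k\ge c_1\mu_k\omega(\mu_k)$. In both cases $\mu_{k+1}\ge(1-\sigma)\hat\mu_k$, which proves the lower bound. $\square$

For small $\mu$, the function $\omega(\mu)$ is a positive multiple of $\mu$. So the asymptotic order is exactly two, with or without strict complementarity. By (3.4) and (3.5), the actual error of $\bar w^k$ is also comparable to $\mu_{k+1}$.

We now count iterations. Let $k(\epsilon)$ be the least $k$ with $\mu_k\le\epsilon\mu_0$, and put
$$t_k=\ln(\mu_0/\mu_k),\qquad\mathcal S=\{\ln(\mu_0/|\lambda_i^*|):\lambda_i^*\ne0\}.$$
Let $\Gamma\ge1$ bound the absolute values of the logarithms of the two constants in (3.4). Lemma 3.1 and Theorem 3.2 then give
$$t_{k+1}-t_k\ge\gamma,\qquad|t_{k+1}-t_k-\operatorname{dist}(t_k,\mathcal S)|\le\Gamma. \tag{3.6}$$
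For $\tau\in\mathcal S$, let $\tau'$ be the next larger point of $\mathcal S$, or $\infty$ if there is none. When $[\tau,\tau')\cap[0,L)$ is nonempty, write it as $[\tau^-,\tau^+)$. Define
$$\Sigma=\sum_\tau\log_2\frac{1+\tau^+-\tau}{1+\tau^--\tau},$$
where the sum runs over these nonempty intervals.

**Theorem 3.3** (Iteration Count) *Assume (B) and $\beta>2\sqrt r$. Then*
$$|k(\epsilon)-\Sigma|=O(r\Gamma/\gamma)\qquad\text{and}\qquad\Sigma\le r\log_2(1+L/r),$$
*with an absolute implied constant. The numbers $\Gamma$ and $\gamma$ can be chosen to depend only on $r,C,\beta,\sigma,\alpha_1,\alpha_2$.*

**Proof** The number $k(\epsilon)$ counts the terms $t_k$ in $[0,L)$. If $\min\mathcal S>0$, then $t_1\ge\min\mathcal S-\Gamma$. So only $O(\Gamma/\gamma)$ terms lie to the left of $\mathcal S$. Now fix an interval $[\tau^-,\tau^+)$ and put $u_k=t_k-\tau$. It suffices to show that the number of terms in this interval equals its summand up to $O(\Gamma/\gamma)$.

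Discard the $O(\Gamma/\gamma)$ terms of the interval with $u_k<2\Gamma+1$ or $t_k\ge\tau^+-\Gamma$. The remaining terms are consecutive. If both $t_k$ and $t_{k+1}$ remain, then $\operatorname{dist}(t_k,\mathcal S)=u_k$, since otherwise (3.6) gives $t_{k+1}\ge\tau'-\Gamma$. Thus $u_{k+1}-\Gamma\ge2(u_k-\Gamma)$. Every remaining term satisfies
$$\tfrac12(1+\tau^--\tau)\le u_k-\Gamma\le1+\tau^+-\tau .$$
Their number therefore exceeds the summand by at most $2$.

Conversely, let $k$ be least with $t_k\ge\tau^-$. Either $\tau^-=0$ or $\tau^-=\tau$, and in both cases $t_k\le\tau^-+\Gamma$. For $i\ge k$, (3.6) gives $u_{i+1}+\Gamma\le2(u_i+\Gamma)$. If the interval contains $j$ terms, then
$$1+\tau^+-\tau\le u_{k+j}+\Gamma\le2^j\cdot2\Gamma\,(1+\tau^--\tau).$$
So $j$ is at least the summand minus $\log_2(2\Gamma)$.

Finally, each summand is at most $\log_2(1+\tau^+-\tau^-)$. There are at most $r$ intervals, of total length at most $L$. Concavity of the logarithm gives the bound on $\Sigma$. $\square$

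**Theorem 3.4** (Worst Case) *Let $M$ be strongly monotone, or let $\mathbb V=\mathbb R^n$ and $M$ be a P-matrix. The implied constants below depend only on $M,r,\beta,\sigma,\alpha_1,\alpha_2$.*

*(i) Let $\beta>2\sqrt r$. For every $q\ne0$ and every start allowed in Step 0,*
$$k(\epsilon)\le r\log_2(1+L/r)+O(1).$$
*For every $\epsilon$ and $\mu_0$, there is a $q$ with a strictly complementary solution such that $k(\epsilon)\ge r\log_2(1+L/r)-O(1)$ from every $w^0\in\mathcal N(\beta,\mu_0)$.*

*(ii) Let $\beta\le2\sqrt r$. Then always $k(\epsilon)=O(1+L)$. For $M=I$ and $q=-\epsilon\mu_0e$, the solution is strictly complementary, and from every $w^0\in\mathcal N(\beta,\mu_0)$,*
$$k(\epsilon)\ge\frac{L}{\ln(\sqrt5/(1-\sigma))}.$$

**Proof** The upper bounds follow from Remark 2, Theorem 3.3 and Lemma 3.1.

For the lower bound in (i), take $x^*=\mu_0\sum_i\epsilon^{(i-1)/r}e_i$, $\ y^*=0$ and $q=-Mx^*$. This is the unique solution. Here $\mathcal S=\{0,L/r,\dots,(r-1)L/r\}$, so $\Sigma=r\log_2(1+L/r)$.

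For (ii), put $a=\epsilon\mu_0$ and $g=(a^2+4\mu_k^2)^{1/2}$. The solution is $(ae,0)$. Every point with $y=x+q$ has $z=ae$, so (3.2) gives $\bar s^k=(a^2/g)e$. If $\bar w^k\in\mathcal N(\beta,\nu)$, then
$$\sqrt{a^2+4\nu^2}\le2\nu+a^2/g .$$
Squaring gives $\nu\ge\mu_k^2/g$. As long as $\mu_k\ge a$, we have $g\le\sqrt5\,\mu_k$, and hence $\mu_{k+1}\ge(1-\sigma)\mu_k/\sqrt5$. $\square$

## 4 A Lower Bound for Randomized Newton Methods

Let $\mathbb V=\mathbb S^n$ and $N=n(n+1)/2$. In this section $n$ is sufficiently large, and all implied constants are absolute. Let $\mathcal P_n$ be the class of problems (1.1) with
$$\|M-I\|\le1/4,\qquad\|q\|\le1.$$

A *Newton method* is given $q$ but not $M$. A *query* consists of linear operators $A,B$ on $\mathbb S^n$ and an element $v\in\mathbb S^n$. If $A+BM$ is nonsingular, the answer is the pair $(x,Mx)$, where
$$(A+BM)x=v. \tag{4.1}$$
Otherwise the answer is "singular". The queries and the output $\hat x$ may be any Borel functions of $q$, the earlier answers and a random seed. The method *succeeds* if $\|\hat x-x^*\|\le\epsilon$.

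A product with $M$ costs one query. So does any nonsingular system of the form
$$M\Delta x-\Delta y=v_1,\qquad A\Delta x+B\Delta y=v_2 .$$
This covers (3.1), as well as the usual semismooth and primal–dual interior point Newton systems.

We first construct a random problem. Fix an integer $\ell$ with $1\le\ell\le n$, and put
$$m=\lfloor n/16\rfloor,\qquad\delta_i=N^{-7\cdot75^i},\qquad a_j=\tfrac14\delta_\ell^{\,j-1},\qquad\rho=\frac1{40N}.$$
Let $U$ be a Haar distributed orthogonal matrix with columns $u_1,\dots,u_n$. Let $G$ be an operator on $\mathbb S^n$ and $g$ an element of $\mathbb S^n$. Their coordinates in an orthonormal basis are independent standard Gaussians, independent of $U$. Set
$$X=\sum_{j=1}^ma_ju_{2j-1}u_{2j-1}^T,\qquad Y=\sum_{j=1}^ma_ju_{2j}u_{2j}^T,$$
$$M=I+\rho G,\qquad q=Y-MX-\rho\epsilon g .$$
Let $\mathcal E$ be the event
$$\|M-I\|\le1/4,\qquad\|Y-MX-q\|\le\epsilon/4 .$$
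The mean of $\|G\|_F^2+\|g\|^2$ is at most $2N^2$, so $\Pr(\mathcal E)\ge49/50$. On $\mathcal E$ the problem belongs to $\mathcal P_n$, because $\|X\|=\|Y\|\le1/3$. Moreover, $(X,Y)$ solves CP$(Y-MX,M)$, and $M$ is strongly monotone with modulus $3/4$. Hence
$$\|x^*-X\|\le\epsilon/3\quad\text{on }\mathcal E. \tag{4.2}$$

Fix a deterministic method. Let $V_k$ be the span of the elements $x$ in its first $k$ answers, and let $P_k$ be the orthogonal projection onto $V_k^\perp$. Let $\mathcal A_k$ be the affine space of operators that agree with $M$ on $V_k$. We shall show that
$$d_k=\|P_kX\|$$
is unlikely to fall quickly.

**Lemma 4.1** *Given $q$ and the first $k$ answers, the pair $(U,M)$ has a density with respect to the product of Haar measure and Lebesgue measure on $\mathcal A_k$. This density is proportional to*
$$|\Pi(M)|\exp\Big(-\frac{\|M-I\|_F^2+\epsilon^{-2}\|Y-MX-q\|^2}{2\rho^2}\Big). \tag{4.3}$$
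*Here $\Pi$ is a product of at most $k$ factors of the form $\det(MA'-B')$, with $A'$ and $B'$ determined by $q$ and the answers.*

**Proof** For $k=0$ this is Bayes' rule. Assume the claim for $k$, and let $(A,B,v)$ be the next query.

If $\det(A+BM)$ vanishes on all of $\mathcal A_k$, the answer is known in advance. Otherwise it vanishes only on a null set, which we ignore. If (4.1) has a solution in $V_k$, that solution is the same for all $M\in\mathcal A_k$, and the answer is again known in advance. In these two cases nothing changes.

In the remaining case the answer satisfies $P_kx\ne0$. The affine space $\{(x,y):Ax+By=v\}$ has dimension $N$. Parametrize it as $(x^\circ+A'u,\ y^\circ+B'u)$ with $u\in\mathbb S^n$. The answer is then equivalent to the solution $u(M)$ of the nonsingular system
$$(MA'-B')u=y^\circ-Mx^\circ .$$
Differentiation gives $du=-(MA'-B')^{-1}(dM)x$, where $dM$ ranges over the operators that vanish on $V_k$. All $N$ singular values of the map $dM\mapsto(dM)x$ equal $\|P_kx\|$. So the normal Jacobian of $M\mapsto u(M)$ is
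$$\|P_kx\|^N/|\det(MA'-B')| .$$
Up to null sets, the level sets of this map are the spaces $\mathcal A_{k+1}$, and the numerator is constant on each of them. By the coarea formula, conditioning restricts the density to $\mathcal A_{k+1}$ and multiplies it by $|\det(MA'-B')|$. $\square$

We next reduce the randomness to $U$ alone. Fix $k<m\ell$, and condition on $q$ and the first $k$ answers. These determine the operator $\bar M=I+(M-I)(I-P_k)$. Let $(\tilde G,\tilde g)$ be auxiliary variables of the same shape as $(G,g)$, and put
$$\tilde M=\bar M+\rho\tilde GP_k,\qquad p=P_kX,\qquad h=(\|p\|^2+\epsilon^2)^{1/2},$$
$$\bar\zeta=Y-\bar MX-q,\qquad\zeta=Y-\tilde MX-q-\rho\epsilon\tilde g,$$
$$M(U)=\tilde M+h^{-2}\langle p,\cdot\rangle\,\zeta. \tag{4.4}$$

Suppose for a moment that $U$ is fixed and $(\tilde G,\tilde g)$ is standard Gaussian. Up to a factor independent of $(U,M)$, the exponential in (4.3) is the joint density of $(\tilde M,\zeta)$ at $(M,0)$. The element $\zeta$ is Gaussian with mean $\bar\zeta$ and covariance $\rho^2h^2I$. The operator $M(U)$ is uncorrelated with $\zeta$, hence independent of it. Its law is therefore that of $\tilde M$ given $\zeta=0$.

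It follows that we can generate the law (4.3) as follows. Give $(U,\tilde G,\tilde g)$ a density proportional to
$$\varphi=|\Pi(M(U))|\;h^{-N}\exp\Big(-\frac{\|\bar\zeta\|^2}{2\rho^2h^2}\Big) \tag{4.5}$$
with respect to the product of Haar and Gaussian measure, and set $M=M(U)$. We now condition on $(\tilde G,\tilde g)$ as well. Only $U$ remains random, and its density is $\varphi(U)$ after normalization.

Let $(A,B,v)$ be the next query. If $A+BM$ is singular on all of $\mathcal A_k$, put $W=V_k$ and $H=0$. Otherwise $A+B\tilde M$ is almost surely nonsingular, and we put
$$W=V_k+\mathbb R\,(A+B\tilde M)^{-1}v,\qquad H=(A+B\tilde M)^{-1}B .$$
Neither $W$ nor $H$ depends on $U$. Substituting (4.4) into (4.1) shows that $V_{k+1}\subseteq W+\mathbb R\,H\zeta$. Let $P$ be the orthogonal projection onto $W^\perp$, and define
$$\Psi_1(U)=PX/a_j,\qquad\Psi_2(U)=PH\zeta,$$
where $j\le m$ is fixed. Then
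$$d_{k+1}\ge a_j\operatorname{dist}\big(\Psi_1(U),\ \mathbb R\,\Psi_2(U)\big). \tag{4.6}$$
When $\Psi_2\neq0$, the distance equals $\|\Psi_1\wedge\Psi_2\|/\|\Psi_2\|$, where the numerator is the area of the parallelogram spanned by the two elements.

Fix $\delta\in(0,N^{-7}]$. Let $\mathcal U$ be the set of $U$ for which $d_k\ge\delta a_j$ and $\mathcal E$ holds with $M=M(U)$.

We vary $U$ along circles. Let $\Xi$ consist of the vectors $u_i$ and $(u_i+u_{i'})/\sqrt2$ with $i,i'>2m$ and $i<i'$. Choose $u\in\{u_{2j-1},u_{2j}\}$ and $\xi\in\Xi$. Rotating the frame through the angle $t$ in the plane of $u$ and $\xi$ gives $U_t=UR_t$. Here $R_t$ is a one-parameter subgroup that depends only on the chosen indices, and there are at most $2N$ such subgroups. If $u=u_{2j-1}$, then $Y$ stays fixed and $X$ changes by
$$a_j\big[\sin t\cos t\,(u\xi^T+\xi u^T)+\sin^2t\,(\xi\xi^T-uu^T)\big]. \tag{4.7}$$
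We call this an *$X$-circle*. If $u=u_{2j}$, the roles of $X$ and $Y$ are exchanged, and we speak of a *$Y$-circle*. The norm of (4.7) is $\sqrt2\,a_j|\sin t|$.

**Lemma 4.2** *Fix one of the subgroups $R_t$. Let $\Psi$ be a continuous vector-valued function of $U$. Suppose that $t\mapsto\Psi(U_t)$ is always a trigonometric polynomial of degree at most $4$. Then, for $0<\eta\le1$,*
$$\Pr\Big(U\in\mathcal U,\ \ \|\Psi(U)\|<\eta\max_t\|\Psi(U_t)\|\Big)=O(N^5\eta^{1/8}/\delta).$$

**Proof** Let $\bar\varphi(U)$ be the mean of $\varphi(U_t)$ over $t\in[0,2\pi]$. We first prove that
$$\varphi(U)=O(N^5/\delta)\,\bar\varphi(U)\qquad\text{for }U\in\mathcal U. \tag{4.8}$$

Put $\tau=\tan t$. By (4.7), $p$ and $\zeta$ are quadratic polynomials in $\tau$ divided by $1+\tau^2$. A determinant is affine under rank one changes. So (4.4) shows that each factor of $\Pi(M(U_t))$ is a polynomial of degree at most $4$ in $\tau$, divided by $(1+\tau^2)^2h^2$. If there are $k'\le N$ factors, then
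$$\varphi(U_t)=|F_0(\tau)|\cdot(1+\tau^2)^{-2k'}h^{-N-2k'}\exp\Big(-\frac{\|\bar\zeta\|^2}{2\rho^2h^2}\Big), \tag{4.9}$$
where $F_0$ is a polynomial of degree at most $4N$.

At $t=0$ we have $h\ge\delta a_j$ and $\|\bar M\|\le5/4$. We also have $\|\bar\zeta\|\le h$, because $\bar\zeta=(Y-MX-q)+(M-I)p$. Restrict $\tau$ to $|\tau|\le\tau_0=\delta N^{-3}$. Then $p$ and $\bar\zeta$ move by at most $2N^{-3}h$, where $h$ is taken at $t=0$. The logarithm of the factor multiplying $|F_0|$ in (4.9) therefore changes by
$$O\big((N+\rho^{-2})N^{-3}\big)=O(1/N).$$
Markov's inequality for polynomials [4] gives $|F_0'|\le(4N)^2\tau_0^{-1}\max|F_0|$ on $[-\tau_0,\tau_0]$. So $|F_0|\ge|F_0(0)|/2$ on a subinterval of length $\tau_0/(32N^2)$ next to a maximum point. Integrating over this subinterval proves (4.8).

Next let $F$ be a scalar trigonometric polynomial of degree at most $4$. Then $|F(t)|$ is a constant times at most eight factors $|\exp(\mathrm it)-c|$ with $c\in\mathbb C$. Each factor lies between $(1+|c|)\,|\sin((t-\arg c)/2)|$ and $1+|c|$. Hence $|F(t)|<\eta\max|F|$ only on a fraction $O(\eta^{1/8})$ of the circle. The same holds for $\Psi$, as we see by taking its component along a value of largest norm.

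By (4.8), the probability in question is at most $O(N^5/\delta)$ times the integral of $\bar\varphi$ over the set where $\|\Psi(U)\|<\eta\max_t\|\Psi(U_t)\|$. This set occupies a fraction $O(\eta^{1/8})$ of each circle. The function $\bar\varphi$ is constant on circles and has integral $1$. By invariance of Haar measure, the integral over the set is $O(\eta^{1/8})$. $\square$

The next lemma uses the curvature of the cone. Rotations create second order terms on the common kernel of $X$ and $Y$. Some of these belong to $X$ and some to $Y$, and no linear operator $H$ can separate them.

**Lemma 4.3** *Let $U\in\mathcal U$.*

*(i) On some circle through $U$, $\ \max_t\|\Psi_1(U_t)\|\ge1/(2n)$.*

*(ii) If $\|\Psi_1(U)\|\ge\chi$ with $0<\chi\le1$, then on some circle through $U$,*
$$\max_t\|\Psi_1(U_t)\wedge\Psi_2(U_t)\|\ge\frac{\chi^2\|\Psi_2(U)\|}{210\,n}.$$

**Proof** Let $\mathcal T$ be the space of traceless symmetric matrices whose range lies in the span of $u_{2m+1},\dots,u_n$. Its codimension in $\mathbb S^n$ is $2mn-2m^2+m+1\le2mn$. For $\xi=(u_i+u_{i'})/\sqrt2$ we have
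$$u_iu_{i'}^T+u_{i'}u_i^T=2\xi\xi^T-u_iu_i^T-u_{i'}u_{i'}^T .$$
So every $S\in\mathcal T$ has an expansion
$$S=\sum_{\xi\in\Xi}c_\xi(S)\,\xi\xi^T,\qquad\sum_\xi c_\xi(S)=0,\qquad\sum_\xi|c_\xi(S)|\le2n\|S\|. \tag{4.10}$$

Since $4mn+\dim W\le n^2/4+n^2/16<N$, there is a matrix $T$ with
$$\|T\|=1,\qquad T\in\mathcal T,\qquad\tilde MT\in\mathcal T,\qquad T\perp W .$$
As $T$ is orthogonal to $X$ and to $W$, it is orthogonal to $p$ and to $\Psi_1(U)$. In particular $\tilde MT=M(U)T$, so $\|\tilde MT\|\le2$.

On each circle put $\psi_i(t)=\langle T,\Psi_i(U_t)\rangle$. By (4.7), $\psi_1(t)=\sin^2t\ \xi^TT\xi$ on an $X$-circle, and $\psi_1=0$ on a $Y$-circle. Since $\sum_\xi c_\xi(T)\,\xi^TT\xi=1$, some $\xi$ has $|\xi^TT\xi|\ge1/(2n)$. This proves (i).

For (ii), we may assume $\Psi_2(U)\ne0$ and scale $H$ so that $\|\Psi_2(U)\|=1$. Let $Z$ be the maximum of $\|\Psi_1\wedge\Psi_2\|$ over all the circles through $U$. Put
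$$\nu=\Psi_1(U)/\|\Psi_1(U)\|,\qquad\nu_i(t)=\langle\nu,\Psi_i(U_t)\rangle .$$
The values $\nu_1(0)\ge\chi$ and $\nu_2(0)$ are the same on all circles. If $|\nu_2(0)|<1/2$, then $t=0$ already gives $Z\ge\chi/2$. So assume $|\nu_2(0)|\ge1/2$.

On each circle, $F=\nu_1\psi_2-\nu_2\psi_1$ is a trigonometric polynomial of degree at most $4$. Since $\nu$ and $T$ are orthonormal, $|F|\le Z$. Bernstein's inequality [4] gives $|F'|\le4Z$ and $|F''|\le16Z$. By (4.7), $|\nu_1'(0)|\le\sqrt2$ and $|\nu_1''(0)|\le2\sqrt2$.

Differentiate $\psi_2=F/\nu_1+\nu_2\psi_1/\nu_1$ twice, and use $\psi_1(0)=\psi_1'(0)=0$. At $t=0$ this yields
$$|\nu_1\psi_2''-\nu_2\psi_1''|=\Big|F''-\frac{2F'\nu_1'+F\nu_1''}{\nu_1}+\frac{2F(\nu_1')^2}{\nu_1^2}\Big|\le\frac{35Z}{\chi^2}. \tag{4.11}$$
On the $X$-circle for $\xi$, the second derivatives at $t=0$ are
$$\psi_1''=2\xi^TT\xi,\qquad\psi_2''=-2a_j\big\langle T,\ H\tilde M(\xi\xi^T-u_{2j-1}u_{2j-1}^T)\big\rangle .$$
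On the $Y$-circle for $\xi$, they are
$$\psi_1''=0,\qquad\psi_2''=2a_j\big\langle T,\ H(\xi\xi^T-u_{2j}u_{2j}^T)\big\rangle .$$

Now add the quantities $\nu_1\psi_2''-\nu_2\psi_1''$, with weights $c_\xi(T)$ on the $X$-circles and $c_\xi(\tilde MT)$ on the $Y$-circles. By (4.10), the weighted sums of $\psi_2''$ over the two families are $-2a_j\langle T,H\tilde MT\rangle$ and $2a_j\langle T,H\tilde MT\rangle$, so they cancel. The weighted sum of $\psi_1''$ is $2$. The absolute values of the weights total at most $6n$. Hence (4.11) gives
$$1\le2|\nu_2(0)|\le210\,nZ/\chi^2,$$
which proves (ii). $\square$

**Theorem 4.4** (Lower Bound) *Let $n$ be sufficiently large, let $1\le\ell\le n$ be an integer, and let $\ln(1/\epsilon)\ge75^\ell\,n\ln n$. Consider a randomized Newton method that makes fewer than $\lfloor n/16\rfloor\,\ell$ queries. There is a problem in $\mathcal P_n$ on which it succeeds with probability at most $1/n$.*

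**Proof** First fix the seed, and run the method on the random problem above. Treat the output as one more query, with $A=I$, $B=0$ and $v=\hat x$. Add dummy queries so that there are $m\ell$ in all.

For given $k$, $j$ and $\delta$, apply Lemma 4.2 with $\eta=\delta^{24}$ to $\Psi_1$ and to $\Psi_1\wedge\Psi_2$, for each subgroup. The exceptional events have total probability $O(N^6\delta^2)\le\delta$. Let $U\in\mathcal U$ lie outside them. Lemma 4.3(i) gives
$$\|\Psi_1(U)\|\ge\delta^{24}/(2n)\ge\delta^{25}.$$
Lemma 4.3(ii), with $\chi=\delta^{25}$, then gives
$$\|\Psi_1(U)\wedge\Psi_2(U)\|\ge\frac{\delta^{74}}{210\,n}\|\Psi_2(U)\|\ge\delta^{75}\|\Psi_2(U)\|.$$
By (4.6), $d_{k+1}\ge\delta^{75}a_j$, whether or not $\Psi_2(U)=0$. Removing all the conditioning, we obtain
$$\Pr\big(\mathcal E,\ \ d_k\ge\delta a_j,\ \ d_{k+1}<\delta^{75}a_j\big)\le\delta. \tag{4.12}$$

Use (4.12) with $k=(j-1)\ell+i$ and $\delta=\delta_i$, for $1\le j\le m$ and $0\le i<\ell$. Note that
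$$d_0\ge a_1,\qquad\delta_{i+1}=\delta_i^{75},\qquad\delta_\ell a_j=a_{j+1}\ge\delta_0a_{j+1}.$$
Induction shows that $d_{m\ell}\ge a_{m+1}$ on $\mathcal E$, outside an event of probability at most $m\ell N^{-7}$. Since $N\le n^2$,
$$\ln(1/a_{m+1})\le\ln4+\tfrac78\,75^\ell\,n\ln n\le\ln(1/(2\epsilon)).$$
Thus $d_{m\ell}\ge2\epsilon$. As $\hat x\in V_{m\ell}$, (4.2) gives $\|\hat x-x^*\|>\epsilon$.

For every seed, the probability of success given $\mathcal E$ is therefore at most $\frac{50}{49}m\ell N^{-7}\le1/n$. Averaging over the seed, as in Yao's principle [18], yields the required problem. $\square$

**Theorem 4.5** (Optimality) *Take $w^0=(0,q)$, $\ \mu_0=1$, $\ \beta=4\sqrt n$, $\ \sigma=1/4$ and $\alpha_1=\alpha_2=1/2$. On every problem in $\mathcal P_n$, the algorithm of Section 3 reaches accuracy $\epsilon$ within*
$$n\log_2(1+L/n)+O(n\ln n)$$
*iterations, each of which uses two queries.*

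*For $n$ sufficiently large and $L\ge n^2$, the least number of queries with which a Newton method can succeed on every problem in $\mathcal P_n$ is*
$$\Theta\big(\min\{n^2,\ n\ln L\}\big).$$
*This holds both for deterministic methods and for randomized methods with success probability at least $1/2$.*

**Proof** We may assume $q\ne0$. The start is admissible because $\|\Phi(w^0,1)\|\le2\|q\|+2\sqrt n$. If $\Delta y=M\Delta x$, then $\|\Delta z\|\le\|\Delta s\|/7$. Hence
$$\|J\Delta w\|\ge\|\Delta s\|-\|\Delta z\|\ge\max\{6\|\Delta z\|,\ \tfrac67\|\Delta w\|\},$$
and (B) holds with $C=7/6$.

In a corrector step, $\|J\Delta w\|\le\frac92\sqrt n\,\hat\mu_k$, so $\|\Delta z\|\le\frac34\sqrt n\,\hat\mu_k$. For the full step, Lemma 2.1(ii) applies with $\Lambda\le\frac54\sqrt n\,\hat\mu_k$. The new residual has norm at most
$$2\Lambda\le3\sqrt n\,\hat\mu_k=(1-\sigma)\beta\hat\mu_k .$$
So every full step is accepted, and we may take $\gamma=1/4$. Then $\kappa$, $1/c_1$ and $c_2$ are bounded by polynomials in $n$, and we may take $\Gamma=O(\ln n)$. The iteration bound follows from (3.3) and Theorem 3.3, applied with $\epsilon/\kappa$ in place of $\epsilon$.

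For $L\ge n^2$ this is $O(n\ln L)$ queries. Alternatively, $N$ products determine $M$, and hence $x^*$. For the lower bound, apply Theorem 4.4 with $\ell=\min\{n,\lfloor\frac13\log_{75}L\rfloor\}$. Its hypothesis holds for large $n$, because $L^{2/3}\ge n^{4/3}\ge n\ln n$. $\square$

**Remarks**

1. The hard operators are not self-adjoint, and the model gives no direct access to the adjoint of $M$. We do not claim Theorem 4.4 for self-adjoint operators or for methods that use adjoints. Every solve counts as a query, even if it reuses a factorization.

2. For the LCP, $n$ queries reveal $M$, so no bound of order $n\ln L$ can hold in this model for all $L$. On the orthant, the factor $\ln L$ in Theorem 3.4 is a property of the algorithm. On the semidefinite cone, for $n^2\le L\le2^n$, it is shared by all Newton methods.

## References

[1] Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.* 178 (2019).

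[2] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[3] M. Baes, Convexity and differentiability properties of spectral functions and spectral mappings on Euclidean Jordan algebras, *Linear Algebra Appl.* 422 (2007).

[4] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.

[5] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *Proc. COLT*, 2020.

[6] J. Burke and S. Xu, A non-interior predictor–corrector path following algorithm for the monotone linear complementarity problem, *Math. Program.* 87 (2000).

[7] J. Burke and S. Xu, Complexity of a noninterior path-following method for the linear complementarity problem, *J. Optim. Theory Appl.* 112 (2002).

[8] X. Chen and P. Tseng, Non-interior continuation methods for solving semidefinite complementarity problems, *Math. Program.* 95 (2003).

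[9] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[10] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, 1994.

[11] M. S. Gowda, R. Sznajder and J. Tao, Some P-properties for linear transformations on Euclidean Jordan algebras, *Linear Algebra Appl.* 393 (2004).

[12] C. Kanzow and C. Nagel, Semidefinite programs: new search directions, smoothing-type methods, and numerical results, *SIAM J. Optim.* 13 (2002).

[13] R. D. C. Monteiro and T. Tsuchiya, A new iteration-complexity bound for the MTY predictor-corrector algorithm, *SIAM J. Optim.* 15 (2005).

[14] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Program.* 87 (2000).

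[15] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *Proc. STOC*, 2018.

[16] J. Sun, D. Sun and L. Qi, A squared smoothing Newton method for nonsmooth matrix equations and its applications in semidefinite optimization problems, *SIAM J. Optim.* 14 (2004).

[17] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74 (1996).

[18] A. C. Yao, Probabilistic computations: toward a unified measure of complexity, *Proc. FOCS*, 1977.
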